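# Planarity and the Linear Relaxation of the Index Selection Problem for a View

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asgharzadeh Talebi, Chirkova, and Fathi showed that the candidate indexes for an OLAP view $v$ can be taken to be the source-sink paths of a digraph $G_v$ built from the queries, and they chose among these paths by integer programming. We ask when the shape of $G_v$ makes integer programming unnecessary. For the problem of selecting $r$ fat indexes on one view, we prove that the linear relaxation of their model is exact whenever $G_v$ has no $K_{3,3}$ minor, and in particular whenever it is planar. This holds for all view sizes, query weights, and values of $r$. It gives a polynomial-time algorithm for these instances, although the number of paths may be exponential. Exactness can fail when $G_v$ is a subdivision of $K_{3,3}$. For queries that are closed under a given hierarchy of attributes, we show that the relaxation is exact for all workloads and data if and only if the graph of all closed attribute sets is planar. This includes two linear hierarchies of any depth. With one additional attribute, and with sizes and weights encoded in binary, the problem becomes NP-hard to approximate.

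**Keywords:** Integer programming, Linear relaxation, Planar graphs, Index selection, OLAP

## 1 Introduction

Systems for on-line analytical processing (OLAP) speed up their queries by storing views and building indexes on them. A *fat index* on a view orders its rows according to a permutation of all its attributes. A query benefits from the index through the longest prefix of the permutation whose attributes it specifies. Different queries prefer different permutations, and only a few can be stored.

Asgharzadeh Talebi et al. (2013) associate with each view $v$ a digraph $G_v$ whose nodes are the intersections of the queries that $v$ can answer. They prove that it suffices to keep one index for each source-sink path of $G_v$. Their integer programming (IP) model $IP2$ has a binary variable for every such path. Once the paths have been listed, the digraph plays no further role in this model.

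In this article we ask whether $G_v$ also tells us how hard the selection is. More precisely, *which shapes of $G_v$ guarantee that the best $r$ indexes on $v$ can be found by linear programming, whatever the data?* We find that the answer depends on whether the graph can be drawn without crossings, and that of the two Kuratowski graphs only $K_{3,3}$ is an obstacle. Our results concern the indexes of one view. For the full model $IP2$ they reduce the number of integer variables, but the choice of views remains an integer problem.

Section 2 states the problem. In Section 3 we prove that the relaxation is exact when $G_v$ has no $K_{3,3}$ minor, and we give a numeric example showing that this minor must be excluded. In Section 4 we determine the attribute hierarchies for which the relaxation is always exact. Section 5 contains the hardness results, and Section 6 concludes.

### 1.1 Related Work

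The cost model is due to Gupta et al. (1997), who give greedy algorithms. Asgharzadeh Talebi et al. (2013) and Dash et al. (2011) solve index-selection models with general IP solvers.

Exact algorithms of two other kinds are closest to our work. The first kind finds a *single* path by dynamic programming. Jagadish et al. (1999) do this for clustering a table along dimension hierarchies, and the heuristic IPNIDX of Asgharzadeh Talebi et al. (2013) repeats such a step greedily.

The second kind handles many paths but gives no credit for a partial match. Jordan et al. (2017) use the theorem of Dilworth (1950) to find the fewest indexes that make every query a complete prefix. Covering as many elements of an order as possible by $r$ chains is a minimum-cost flow problem (Frank (1980); see Cáceres et al. (2026) for recent algorithms). Once partial matches count, a query is helped by a path through any member of a *set* of nodes, and these methods no longer apply. We know of no earlier polynomial algorithm for arbitrary $r$ in this cost model, even for two hierarchies.

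Our proofs use several classical ideas. Face potentials for planar flows appear in Hassin (1981) and Khuller et al. (1993). Rounding cumulative quantities in order to control their differences goes back to Madow (1949) and Bartholdi et al. (1980). The structure of graphs with no $K_{3,3}$ minor is due to Wagner (1937), and we use it in the form of Fellows and Kaschube (1991).

## 2 Preliminaries

Fix a view $v$ and a set $Q$ of $m$ queries that it can answer. We identify the view and the queries with their sets of attributes, so $q\subseteq v$ for all $q\in Q$. Every attribute of a query is compared with a constant. Query $q$ has a weight $f_q\ge 0$; the original model has $f_q=1$.

### 2.1 Cost Model

For $w\subseteq v$, let $size(w)$ be the number of distinct rows in the projection of the data on $w$. This function is nondecreasing under inclusion and $size(\emptyset)=1$. Our positive results use no other property of it. For a fat index $\pi$, let $v_\pi(q)$ be the longest prefix of $\pi$ contained in $q$. The cost of answering $q$ with $\pi$ is

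$$c_q(\pi)=\frac{size(v)}{size(v_\pi(q))},$$

and the cost with no index is $size(v)$.

The nodes of the digraph $G_v=G_v(Q)$ are $\emptyset$, $v$, and all intersections of one or more queries. An arc goes from $w$ to $w'$ if $w\subsetneq w'$ and no node lies strictly between them. The source is $\emptyset$ and the sink is $v$. Connectivity, planarity, and minors always refer to the underlying undirected graph.

For each source-sink path choose one index that has every node of the path as a prefix. Let $\Pi'(v)$ be the set of these indexes, which we identify with their paths. The next observation is contained in Lemmas 1 and 2 of Asgharzadeh Talebi et al. (2013) and their proofs.

**Observation 1.** For $\pi\in\Pi'(v)$, the set $v_\pi(q)$ is the last node of $\pi$ contained in $q$. Every fat index can be replaced by a member of $\Pi'(v)$ without increasing the cost of any query.

**Observation 2.** If $Q'\subseteq Q$, then $G_v(Q')$ is a minor of $G_v(Q)$.

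**Proof.** Map each node of $G_v(Q)$ to the smallest node of $G_v(Q')$ containing it. A directed path from a node to its image stays in one fiber of this map, so the fibers are connected. If $(u,u')$ is an arc of $G_v(Q')$, a directed path from $u$ to $u'$ stays in the fibers of $u$ and $u'$, so these fibers are adjacent. $\square$

The corresponding statement about planarity is due to Nowakowski et al. (1992).

### 2.2 Problem Statement

All indexes on $v$ occupy the same space, so a storage limit amounts to an integer bound $r$ on their number. The part of $IP2$ that concerns $v$ is the following model, in which $\pi$ ranges over $\Pi'(v)$.

$$
\begin{aligned}
\min\quad & \sum_{q\in Q} f_q\Big[size(v)\,s_q+\sum_\pi c_q(\pi)\,y_{q\pi}\Big] && IP(v,r)\\
\text{subject to}\quad & s_q+\sum_\pi y_{q\pi}=1 && \text{for all } q\\
& y_{q\pi}\le x_\pi && \text{for all } q,\pi\\
& \sum_\pi x_\pi\le r\\
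& x_\pi,\ y_{q\pi},\ s_q\in\{0,1\}.
\end{aligned}
$$

Here $x_\pi$ indicates that $\pi$ is built, $y_{q\pi}$ that $q$ uses $\pi$, and $s_q$ that $q$ uses no index. The full model $IP2$ has such variables for every candidate view, all bounded by a binary variable $t_v$ that indicates whether $v$ is stored. It sums the left side of each equation over the views, and it replaces the bounds $r$ by one bound on $\sum_v size(v)(t_v+\sum_\pi x_\pi)$.

**Definition 1.** (Exactness) $LP(v,r)$ is obtained from $IP(v,r)$ by replacing $\{0,1\}$ with $[0,1]$. It is *exact* if the two optimal values are equal.

By Observation 1, neither value changes if we admit all fat indexes. Hence neither changes if we add queries of weight zero.

**Example 1.** Order the $k$ attributes of $v$, and let $Q$ consist of all sets of consecutive attributes. Then $G_v$ is a triangular part of the square grid, with $\emptyset$ joined to the singletons along its base. It is planar and has $2^{k-1}$ source-sink paths. By Observation 2, every workload of consecutive sets has a planar digraph.

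## 3 The Linear Relaxation and its Properties

We first express the objective through the amounts of flow that enter certain sets of nodes. We then show that all these amounts can be rounded simultaneously.

### 3.1 Level Sets

For a query $q$, let $1=\sigma_0<\sigma_1<\dots<\sigma_p$ be the distinct sizes of the nodes contained in $q$. For $1\le j\le p$ define a *level set* $U$ and its coefficient by

$$U=\{\text{nodes } w\subseteq q:\ size(w)\ge\sigma_j\},\qquad \gamma_U=f_q\,size(v)\Big(\frac1{\sigma_{j-1}}-\frac1{\sigma_j}\Big).$$

For $x\ge0$, let $x(U)$ be the sum of $x_\pi$ over the paths that meet $U$. Summing over the level sets of all queries, put

$$F(x)=size(v)\sum_q f_q-\sum_U\gamma_U\min\{1,x(U)\}.\tag{1}$$

**Lemma 1.** The optimal value of $LP(v,r)$ is the minimum of $F(x)$ over $x\ge0$ with $\sum_\pi x_\pi=r$. The optimal value of $IP(v,r)$ is the same minimum over integer vectors.

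**Proof.** By Observation 1, $f_qc_q(\pi)$ equals $f_q\,size(v)$ minus the sum of $\gamma_U$ over the level sets of $q$ that $\pi$ meets. Fix $x$. For a level set $U$ of $q$, the sum of $y_{q\pi}$ over the paths meeting $U$ is at most $\min\{1,x(U)\}$. The level sets of $q$ are nested, so all these bounds are attained by assigning $q$ to the paths in order of increasing cost. This assignment is integral if $x$ is. Finally, $F$ is nonincreasing in $x$, and it does not change when entries greater than 1 are replaced by 1. $\square$

Let $H$ be a connected digraph, possibly with parallel arcs. A *circulation* is a real vector on its arcs, of arbitrary signs, that conserves flow at every node.

**Definition 2.** A *tripartition* of $H$ is a partition $W=(W_1,W_2,W_3)$ of its nodes in which each class is empty or connected. For a vector $z$ on the arcs, $\phi_W(z)$ is the net flow from $W_1$ to $W_2$ on the arcs joining these two classes.

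If $z$ is a circulation, $\phi_W(z)$ is also the net flow from $W_2$ to $W_3$, and from $W_3$ to $W_1$. In particular it is zero if a class is empty.

A level set $U$ of a query $q$ defines a tripartition of $G_v$. Let $W_2=U$, let $W_1$ consist of the other nodes contained in $q$, and let $W_3$ consist of the nodes not contained in $q$. Every node is joined within its own class to $q$, to $\emptyset$, or to $v$, respectively, so the classes are connected. The class number never decreases along an arc. We write $\phi_U$ for $\phi_W$.

A source-sink path that meets $U$ uses exactly one arc from $W_1$ to $W_2$, and any other path uses none. Thus, if $\xi$ is the flow obtained by sending $x_\pi$ units along each path $\pi$, then

$$x(U)=\phi_U(\xi).\tag{2}$$

### 3.2 Rounding a Circulation

A random integer *rounds* the real number $\alpha$ if its values lie in $\{\lfloor\alpha\rfloor,\lceil\alpha\rceil\}$ and its mean is $\alpha$. These conditions determine its distribution.

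**Definition 3.** A family $\mathcal W$ of tripartitions of $H$ is *roundable* if for every circulation $z$ there is a random integer circulation $Z$ such that $Z_e$ rounds $z_e$ for every arc $e$, and $\phi_W(Z)$ rounds $\phi_W(z)$ for every $W\in\mathcal W$.

**Lemma 2.** If $H$ is planar, the family of all its tripartitions is roundable.

**Proof.** Embed $H$ in the sphere. The circulations are exactly the vectors of the form $z_e=h(\text{left}(e))-h(\text{right}(e))$, where $h$ is a real function on the faces. We claim that for each $W$ there are faces $g,g'$, independent of $z$, such that $\phi_W(z)=h(g)-h(g')$.

If $W_1$ is empty or no arc joins $W_2$ and $W_3$, then $\phi_W(z)=0$ and we take $g=g'$. Otherwise $W_1$ and its complement are both connected. The arcs $e_1,\dots,e_n$ between them therefore form a cycle of the dual graph. Choose the direction of this cycle, with faces $g_0,g_1,\dots,g_n=g_0$, so that the flow out of $W_1$ on $e_i$ is $h(g_i)-h(g_{i-1})$.

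The cycle bounds a disc containing $W_2\cup W_3$. Suppose four of its arcs, in cyclic order, have their ends in $W_2,W_3,W_2,W_3$. Since both classes are connected, the disc then contains two disjoint curves joining alternating pairs of boundary points, which is impossible. So the arcs with an end in $W_2$ are cyclically consecutive, and the sum of their flows telescopes. This proves the claim.

Now choose $\theta$ uniformly in $[0,1)$, and let $Z$ be the circulation defined by the function $\lfloor h+\theta\rfloor$. For all real $\alpha,\beta$, the integer $\lfloor\alpha+\theta\rfloor-\lfloor\beta+\theta\rfloor$ rounds $\alpha-\beta$. Hence $Z$ is as required. $\square$

We now turn to nonplanar graphs. In a subdivision of $K_5$, call the five original nodes *corners* and the ten paths between them *sides*. The next lemma is known (see Fellows and Kaschube (1991)); we include its short proof.

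**Lemma 3.** Suppose $H$ has no $K_{3,3}$ minor, and $X$ is the set of corners of a subdivision of $K_5$ in $H$. Then every component of $H-X$ has at most two neighbors in $X$.

**Proof.** Let $X=\{1,\dots,5\}$, and suppose a component $B$ has at least three neighbors. If $B$ is disjoint from the subdivision, contract it to a node $u$, which we may assume is adjacent to $1,2,3$.

Otherwise $B$ contains the nonempty interior $I$ of a side, say the side $12$. Since $B$ has a neighbor in $\{3,4,5\}$, there is a path in $H-\{1,2\}$ from $I$ to the rest of the subdivision. Take a shortest one. It ends on a side that has one of $3,4,5$ as a corner, say $3$. Contract $I$ to a node $u$, and contract that side from the end of the path to $3$. Again $u$ is joined to $1,2,3$.

In both cases $\{u,4,5\}$ and $\{1,2,3\}$ give a $K_{3,3}$ minor. $\square$

**Definition 4.** A family of tripartitions of $H$ is *consistent* if, for every set $X$ of corners of a subdivision of $K_5$ and every $i\in X$, its members induce at most one unordered partition of $X$ into $\{i\}$ and two pairs.

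**Lemma 4.** If $H$ has no $K_{3,3}$ minor, every consistent family $\mathcal W$ is roundable.

**Proof.** We use induction on the number of nodes. By Lemma 2 and Kuratowski's theorem, we may assume that $H$ contains a subdivision of $K_5$, with corners $X=\{1,\dots,5\}$.

Using Lemma 3, assign each component of $H-X$ to a pair $i<j$ of corners that includes all its neighbors. Let $H_{ij}$ be the subgraph induced by $i$, $j$, and the components assigned to this pair. These ten subgraphs partition the arcs, and $H_{ij}$ contains the side $ij$. Let $H_{ij}^+$ be $H_{ij}$ with a new arc $(j,i)$.

Replacing the new arc by two sides through a third corner gives a subdivision of $H_{ij}^+$ in $H$. Hence $H_{ij}^+$ has no $K_{3,3}$ minor, and each of its sets of corners is a set of corners in $H$. Every tripartition of $H$ restricts to one of $H_{ij}^+$, since a path that leaves $H_{ij}$ and returns can use the new arc instead. Thus the restriction of $\mathcal W$ is consistent, and by induction it is roundable.

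Let $z$ be a circulation, and let $z_{ij}$ be the net flow leaving $i$ on the arcs of $H_{ij}$. Placing $z_{ij}$ on the new arc gives a circulation on $H_{ij}^+$. The ten numbers $z_{ij}$ also form a circulation on $K_5$. For $W\in\mathcal W$ with no empty class, one of the following cases holds.

1. *Some class is disjoint from $X$.* That class lies in one component of $H-X$, so all arcs incident with it belong to one $H_{ij}$. Since $\phi_W(z)$ can be computed from these arcs, it has the same value in $H_{ij}^+$.
2. *Every class meets $X$.* By connectivity, every node of $H_{ij}$ is in the class of $i$ or of $j$. If these classes differ, the arcs of $H_{ij}$ between them form a cut that carries $z_{ij}$. Thus $\phi_W(z)$ equals the value of the induced tripartition of $K_5$.

In case 2, if the classes of $X$ have sizes $1,1,3$, the value is the flow on one arc of $K_5$, up to sign. If they are $\{i\}$ and two pairs, it is the flow from $i$ to one of the pairs, up to sign. In the latter case split $i$ into two nodes, one incident with the arcs to each pair, and join them by a new arc. By consistency, each corner needs at most one such split.

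The circulation $(z_{ij})$ extends to the split graph, and every value in case 2 is now the flow on an arc, up to sign. Circulations with integer lower and upper bounds form an integral polytope. Hence there is a random integer circulation $(Z_{ij})$ on $K_5$ that rounds the numbers $z_{ij}$ and all values in case 2.

Draw $(Z_{ij})$. Then, for each pair, draw the rounding on $H_{ij}^+$ conditioned on the new arc having value $Z_{ij}$. That value and $Z_{ij}$ both round $z_{ij}$, so they have the same distribution. The overall distribution on $H_{ij}^+$ is therefore unchanged. The ten vectors combine into an integer circulation on $H$ that rounds every arc and the values in both cases. $\square$

Consistency comes from the directions of the arcs of $G_v$.

**Lemma 5.** If $G_v$ has no $K_{3,3}$ minor, the tripartitions defined by its level sets form a consistent family.

**Proof.** Let $X$ be a set of corners, and suppose $i,j\in X$ are incomparable under inclusion. The side $ij$ then has an interior node $w$. By Lemma 3, the component $B$ of $G_v-X$ containing $w$ has only the neighbors $i$ and $j$.

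A source-sink path through $w$ cannot contain both $i$ and $j$. Hence its part before $w$ or its part after $w$ stays in $B$, so $B$ contains the source or the sink. If $B$ contains the source, every corner contains $i$ or $j$, and $\{i,j\}$ is the set of minimal corners. If $B$ contains the sink, $\{i,j\}$ is the set of maximal corners.

There are thus at most two incomparable pairs. No corner is both minimal and maximal, since it would belong to four such pairs. We can therefore number the corners so that 1 and 2 are contained in 3, which is contained in 4 and 5. Class numbers are nondecreasing under inclusion, so the only possible partitions into a singleton and two pairs are

$$1|23|45,\qquad 2|13|45,\qquad 12|3|45,\qquad 12|35|4,\qquad 12|34|5.$$

Their singletons are all different. $\square$

### 3.3 Exactness of the Relaxation

**Theorem 1.** If $G_v$ has no $K_{3,3}$ minor, then $LP(v,r)$ is exact for all view sizes, all query weights, and every integer $r\ge0$.

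**Proof.** Let $x$ attain the first minimum in Lemma 1, and let $\xi$ be its flow. Let $\xi^0$ send $r$ units along one source-sink path. Apply Lemmas 4 and 5 to the circulation $\xi-\xi^0$, and add $\xi^0$ to the result. We obtain a random integer flow $\Xi$ of value $r$. It is nonnegative because $\Xi_e\ge\lfloor\xi_e\rfloor$.

Since $G_v$ is acyclic, $\Xi$ decomposes into $r$ source-sink paths. Let $\hat x_\pi$ be the number of times that $\pi$ occurs. By (2), $\hat x(U)$ rounds $x(U)$ for every level set $U$. The function $\min\{1,\cdot\}$ is linear between consecutive integers, so

$$E\big[\min\{1,\hat x(U)\}\big]=\min\{1,x(U)\}.$$

By (1), $E[F(\hat x)]=F(x)$. Some outcome therefore has $F(\hat x)\le F(x)$, and Lemma 1 completes the proof. $\square$

**Corollary 1.** Suppose $G_v$ has no $K_{3,3}$ minor.

i) An optimal set of indexes can be found from $Q$ in polynomial time, using $O(m^3)$ evaluations of $size$.

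ii) The optimal cost is convex in $r$. That is, each additional index saves no more than the previous one.

iii) The optimal value of $IP2$ does not change if the variables $x,y,s$ of view $v$ are made continuous, provided that $t_v$, $\sum_\pi x_\pi$, and the $m$ sums $s_q+\sum_\pi y_{q\pi}$ remain integer. This can be done for all such views at once.

**Proof.** i) Suppose a node other than $\emptyset$ and $v$ is not an intersection of at most three queries. Take four queries from a minimal representation of it. Each of them misses an attribute common to the other three, so their digraph contains the four-dimensional cube.

Label the nodes of this cube by the subsets of $\{1,2,3,4\}$. Each of $\{1\},\{2\},\{3\}$ is adjacent to each of three disjoint connected sets: the node $\emptyset$, the subsets of $\{1,2,3\}$ with at least two elements, and the sets containing 4. By Observation 2 this gives a $K_{3,3}$ minor of $G_v$, a contradiction. Hence $G_v$ has $O(m^3)$ nodes, and we can construct it.

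Now maximize $\sum\gamma_U\eta_U$ over nonnegative flows $\xi$ of value $r$, subject to $0\le\eta_U\le1$ and $\eta_U\le\phi_U(\xi)$, using only the level sets with $\gamma_U>0$. This linear program has polynomial size. An optimal vertex satisfies $\eta_U=\min\{1,\phi_U(\xi)\}$. The proof of Theorem 1 expresses it as an average of feasible integer points, so it is integral. Decompose its flow into paths.

ii) The function $F$ is convex, so the optimal value of $LP(v,r)$ is convex in $r$.

iii) Fix the stated integer quantities. The remaining problem for a stored view $v$ is a relaxation $LP(v,r)$ in which the queries assigned to other views have weight zero. Apply Theorem 1. $\square$

### 3.4 A Numeric Example

**Example 2.** Let the attributes $a,b,c,d,e,g$ take $2,2,2,8,8,4$ values, respectively, with all 2,048 combinations present. The queries are $g$, $c$, $ad$, $abe$, $abc$, and $abcd$, each of weight 1. The other nodes of $G_v$ are $\emptyset$, $a$, $ab$, and $v$. The graph is a subdivision of $K_{3,3}$ with parts $\{\emptyset,ab,abcd\}$ and $\{a,abc,v\}$. Table 1 lists its five paths.

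| index | interior nodes | $g$ | $c$ | $ad$ | $abe$ | $abc$ | $abcd$ |
|---|---|---|---|---|---|---|---|
| 1 | $g$ | 16 | 64 | 64 | 64 | 64 | 64 |
| 2 | $c,\ abc,\ abcd$ | 64 | 32 | 64 | 64 | 8 | 1 |
| 3 | $a,\ ad,\ abcd$ | 64 | 64 | 4 | 32 | 32 | 1 |
| 4 | $a,\ ab,\ abe$ | 64 | 64 | 32 | 2 | 16 | 16 |
| 5 | $a,\ ab,\ abc,\ abcd$ | 64 | 64 | 32 | 16 | 8 | 1 |

Table 1. Query costs for Example 2, in units of 32 rows.

Let $r=2$. The ten pairs of indexes, in lexicographic order, cost

$$185,\ 149,\ 146,\ 137,\ 141,\ 139,\ 153,\ 151,\ 157,\ 171.$$

Setting $x_1=x_2=x_3=x_4=\frac12$ gives the cost $40+48+18+17+12+1=136$. Hence the relaxation is not exact. $\square$

**Remark 1.** By Example 2, the graphs with no $K_{3,3}$ minor form the largest class, closed under minors and edge subdivision, for which Theorem 1 holds. We do not claim that every individual workload with a $K_{3,3}$ minor has a gap for some data. For hierarchies, however, a converse does hold.

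## 4 Attribute Hierarchies

A *hierarchy* is a partial order $P$ on the attributes of $v$. The data *respect* $P$ if $a<b$ implies that the value of $b$ determines the value of $a$, as in year $<$ month $<$ day. A set of attributes is *closed* if it contains every attribute below one of its members, and $\overline S$ denotes the smallest closed set containing $S$. A query that fixes a calendar month also fixes the year, so it is natural to consider closed queries.

Let $G(P)$ be the digraph $G_v$ for the workload of all closed sets. Each of its arcs adds one attribute. An *antichain* is a set of pairwise incomparable attributes. We consider the following conditions.

- **(H1)** There is no antichain of size four.
- **(H2)** If $A$ is an antichain of size three, $e$ is below some member of $A$, and $d$ is above some member of $A$, then $e<d$.
- **(H3)** There are no attributes $a_1,a_2,a_3,d_1,d_2,d_3$ such that $a_i<d_j$ exactly when $i\ne j$.

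The proof of the next lemma glues graphs along cubes and squares, as in the description of planar median graphs by Seemann et al. (2021).

**Lemma 6.** If $P$ satisfies (H1)–(H3), then $G(P)$ is planar.

**Proof.** The conditions are inherited by subsets of $P$, and we use induction on $|P|$. If there is no antichain of size three, then $P$ is a union of two chains by Dilworth's theorem. Counting the members of a closed set in each chain embeds $G(P)$ in the square grid.

Otherwise let $A=\{a,b,c\}$ be an antichain. By (H1), the other attributes divide into the set $P^-$ of those below a member of $A$ and the set $P^+$ of those above one. By (H2), all of $P^-$ is below all of $P^+$.

Suppose first that both sets are nonempty. Then $G(P)$ is the union of the graph on the closed subsets of $P^-\cup A$ and the graph on the closed supersets of $P^-$. These are copies of $G(P^-\cup A)$ and $G(A\cup P^+)$, so they are planar. They intersect in the cube formed by the sets between $P^-$ and $P^-\cup A$.

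In the first graph, the nodes outside the cube are connected through the source, and one of them is adjacent to $P^-$. They therefore lie in one face of the cube, and this face is incident with $P^-$. Likewise, the other nodes of the second graph lie in one face incident with $P^-\cup A$. The cube has a unique embedding in the sphere, and no face contains two opposite nodes. Hence the two embeddings can be combined.

Suppose next that $P^-$ or $P^+$ is empty. Reversing the order preserves the conditions and the undirected graph, so we may assume $P^-=\emptyset$. For $d\in P^+$, let $A_d$ be the set of members of $A$ below $d$. If $A_d$ and $A_{d'}$ were disjoint, one would be a singleton, say $A_d=\{a\}$. Then (H2), applied to $\{d,b,c\}$, would give $a<d'$, a contradiction. So the sets $A_d$ intersect pairwise. If they had no common member, all three pairs would occur among them, contrary to (H3). We may therefore assume that $a$ is below all of $P^+$.

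The closed sets containing $a$ form a copy of $G(P-a)$, which is planar. In this copy the cycle $a,ab,abc,ac$ bounds a face, because any remaining nodes are connected through the sink. The other closed sets form the cycle $\emptyset,b,bc,c$, which is joined to the first cycle by the natural matching. Draw it inside that face. $\square$

For the converse we construct data on which prescribed prefixes are much more selective than the others.

**Lemma 7.** Let $u_1,\dots,u_n$ be nonempty closed sets, each with at most three maximal elements, and let $T\ge2$ be an integer. There are an integer $M$ and a table respecting $P$, with at most $(n+1)(nT^2)^6$ rows, such that

1. $size(w)\ge M$ for every nonempty $w$;
2. $size(w)\ge TM$ if $w$ contains some $u_i$;
3. $size(w)\le(1+1/T)M$ if $w$ is closed and contains no $u_i$.

**Proof.** Put $N=(nT^2)^6$ and $M=N/T$. If $u_i$ has $p$ maximal elements, create a block of $N$ rows that have all combinations of the values $1,\dots,N^{1/p}$ in those columns and 0 elsewhere. Add $M$ further rows, the $j$th of which has the value $-j$ in every column. Properties 1 and 2 follow.

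A closed set that does not contain $u_i$ misses one of its maximal elements. The projection of block $i$ on that set has at most $N^{1-1/p}\le N/(nT^2)$ rows. Summing over the blocks gives property 3.

Finally, replace the entry in each column $a$ by the tuple of entries in the columns $\overline{\{a\}}$. The table now respects $P$, no size has decreased, and the sizes of closed sets are unchanged. $\square$

Given the sets $u_i$, we say that $\pi$ *serves* $q$ if $v_\pi(q)$ contains one of them.

**Observation 3.** All queries served by one index contain a common set $u_i$. Indeed, they all contain the shortest prefix of the index that contains one of these sets.

**Theorem 2.** For a hierarchy $P$ the following are equivalent.

i) $LP(v,r)$ is exact for all data respecting $P$, all weighted workloads of closed queries, and all $r$.

ii) $G(P)$ is planar.

iii) $P$ satisfies (H1)–(H3).

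If they fail, exactness fails for $r=2$ and at most six closed queries of weight 1.

**Proof.** Lemma 6 shows that (iii) implies (ii). Observation 2 and Theorem 1 show that (ii) implies (i). Suppose that (iii) fails. In each case below we define four closed sets $u_i$ and use Lemma 7 with $T=100$. Let $\pi_i$ be a fat index that lists the attributes of $u_i$ first, and give each $\pi_i$ the value $\frac12$.

*(H1) fails.* Let $\{a_1,\dots,a_4\}$ be an antichain and put $u_i=\overline{\{a_i\}}$. The queries are the six sets $u_i\cup u_j$, and none contains a third set $u_k$. Each query is served by two of the $\pi_i$. By Observation 3, any two indexes leave a query unserved.

*(H2) fails.* Let $A=\{a_1,a_2,a_3\}$, $d$, and $e$ violate it, with $a_1<d$. Put $u_0=\overline{\{d\}}$ and $u_i=\overline{\{a_i,e\}}$ for $i=1,2,3$. The queries are $u_0$ and the three sets $u_i\cup u_j$ with $1\le i<j\le3$. Since $A$ is an antichain, $u_i\cup u_j$ contains neither $d$ nor the third member of $A$. Also $e\notin u_0$. By Observation 3, any two indexes leave a query unserved.

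In the fractional solution each union is served by two indexes. Let $\pi_1$ begin with $a_1$. Then $u_0$ is served by $\pi_0$ and has a nonempty prefix in $\pi_1$.

*(H3) fails.* Put $u_0=\overline{\{a_1,a_2,a_3\}}$ and $u_i=\overline{\{d_i\}}$. The queries are $u_i$ and $u_0\cup u_i$ for $i=1,2,3$. We have $a_i\notin u_i$. For $j\ne i$ we also have $d_j\notin u_0\cup u_i$. Indeed, $d_j\le d_i$ would give $a_i<d_i$, and $d_j\le a_k$ would give $a_l<d_l$ for $l\notin\{j,k\}$. By Observation 3, any two indexes leave at least two queries unserved.

In the fractional solution each union is served by two indexes. With subscripts $1,2,3$ read cyclically, let $\pi_i$ begin with $a_{i+1}$. Then $u_i$ is served by $\pi_i$ and has a nonempty prefix in $\pi_{i+1}$.

Measure costs in units of $size(v)/M$. In the three cases the fractional solutions cost at most $0.06$, $0.56$, and $1.56$. The integer solutions cost at least $1/1.01$, $1/1.01$, and $2/1.01$, since $v_\pi(q)$ is closed for $\pi\in\Pi'(v)$. By Observation 1 we may replace the $\pi_i$ by members of $\Pi'(v)$. Hence (i) fails. $\square$

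**Example 3.** Suppose $P$ consists of unrelated chains, one for each dimension of a star schema. By Theorem 2, the relaxation is always exact for closed queries precisely when there are at most two dimensions, or there are three and two of them have a single attribute. For two dimensions of depth $n$, Corollary 1 finds the best $r$ indexes in polynomial time among as many as $\binom{2n}{n}$ candidates.

## 5 Hardness Results

A gap in the relaxation does not by itself rule out other efficient methods. We now show that the case of two dimensions cannot be extended even by one attribute, unless P = NP. We say that sizes are *given by fan-outs* if each attribute has a positive integer fan-out and $size(w)$ is the product of the fan-outs in $\overline w$. For unrelated chains this describes a table with all combinations of dimension values.

**Theorem 3.** For workloads of $m$ closed queries, it is NP-hard to approximate the optimal value of $IP(v,r)$

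i) within a factor $2^m$, if $P$ consists of two unrelated chains and one isolated attribute, and the fan-outs and weights are encoded in binary;

ii) within a factor $m^c$, for any fixed integer $c\ge1$, if $P$ consists of three unrelated chains, all weights are 1, and the table is given explicitly.

**Proof.** i) We reduce from planar monotone rectilinear 3-SAT, which is NP-complete (de Berg and Khosravi (2012)). The reduction resembles those for hitting half-strips of opposite directions (Mudgal and Pandit (2016)).

In this problem the variables $1,\dots,n$ are disjoint segments on a horizontal line. Each clause has only positive or only negative literals. A clause $C$ is drawn as a horizontal segment at an integer height $h(C)$ whose sign is that of its literals, and it is joined to its variables by vertical segments, with no crossings. We may assume that $L=\max|h(C)|$ is at most the number of clauses.

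Let $\alpha_i$ and $\beta_i$ be the minimum and maximum of 0 and the heights of the clauses containing $i$. Since there are no crossings, for $\min C\le i\le\max C$ we have

$$i\in C\iff\alpha_i\le h(C)\le\beta_i.\tag{3}$$

Put $\mu=n+L$ and $D=2\mu+1$. Take chains of $D$ and $n$ attributes and one isolated attribute. Closed sets are then triples $(p,i,z)$ with $0\le p\le D$, $0\le i\le n$, and $z\in\{0,1\}$. Choose fan-outs such that

$$size(p,i,z)=N^{\,i+(n+1)p+(n+1)(D+1)z},$$

where $N$ is specified below.

A *target* $(p,[l,u],z)$ is the set of nodes $(p,i,z)$ with $l\le i\le u$. For each target, add $size(p,l,z)$ to the weight of the query $(p,u,z)$. The target consists exactly of the closed subsets of this query whose size is at least $size(p,l,z)$. We may take the indexes to be paths of $G(P)$. A target then contributes at most $size(v)$ to the cost if a selected path meets it, and at least $N\,size(v)$ otherwise.

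Let $r=n$. For each variable $i$ create the four single-node targets

$$(n-i,i,0),\qquad(D-i,i,1),\qquad(\mu+\alpha_i,i,0),\qquad(\mu+\beta_i,i,1).$$

For each clause create the target $(\mu+h(C),[\min C,\max C],z)$, with $z=0$ if $C$ is positive and $z=1$ if it is negative. If there are $m'$ targets, put $N=m'2^{m'}+1$. Since $m\le m'$, it remains to show that $n$ paths can meet all targets if and only if the formula is satisfiable.

Suppose they can. The nodes $(n-i,i,0)$ are pairwise incomparable, as are the nodes $(D-j,j,1)$. So each path contains exactly one node of each kind, and its two subscripts satisfy $i\le j$. This correspondence is a bijection, which forces $i=j$.

Between these two nodes, path $i$ has second coordinate $i$. It changes from $z=0$ to $z=1$ at some first coordinate $\mu+\tau_i$. For $|t|\le L$, its nodes with first coordinate $\mu+t$ are therefore $(\mu+t,i,0)$ if $t\le\tau_i$, and $(\mu+t,i,1)$ if $t\ge\tau_i$. The other two targets of variable $i$ give $\alpha_i\le\tau_i\le\beta_i$.

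If path $i$ meets the target of a positive clause $C$, then $0<h(C)\le\tau_i\le\beta_i$, so $i\in C$ by (3). If it meets the target of a negative clause, then $\alpha_i\le\tau_i\le h(C)<0$, and again $i\in C$. Setting $i$ true exactly when $\tau_i>0$ satisfies the formula.

Conversely, given a satisfying assignment, take such paths with $\tau_i=\beta_i$ for the true variables and $\tau_i=\alpha_i$ for the false ones. They meet all targets.

ii) We reduce from vertex cover in planar graphs, which is NP-complete (Garey et al. (1976)). By Schnyder (1989, 1990), we can compute in polynomial time three linear orders of the vertices such that, for every edge $ij$ and every other vertex $k$, some order places $k$ after both $i$ and $j$.

Let $P$ consist of three copies of the vertex set, with these three orders. Let $u_i$ be the closure of the three copies of $i$, and create the query $u_i\cup u_j$ for each edge $ij$. This query contains $u_k$ only if $k\in\{i,j\}$. Construct the table of Lemma 7 with $T=4m^{c+1}$; it has polynomial size.

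If there is a vertex cover with at most $r$ vertices, the indexes beginning with the corresponding sets $u_i$ serve all queries. The cost is then at most $m\,size(v)/(TM)$. Otherwise, by Observation 3, any $r$ members of $\Pi'(v)$ leave a query unserved, and the cost is at least $size(v)/(2M)$. The ratio of these bounds is $2m^c$. $\square$

## 6 Conclusion

The digraph $G_v$ was introduced to shorten the list of candidate indexes. We have shown that its shape also bears on the difficulty of choosing among them. For fat indexes on one view, our contributions are the following.

- If $G_v$ has no $K_{3,3}$ minor, the linear relaxation is exact, an optimal selection can be found in polynomial time, and the optimal cost is convex in the number of indexes.
- Exactness can fail on a subdivision of $K_{3,3}$, even with independent attributes and unit weights.
- For closed queries over a given hierarchy $P$, the relaxation is always exact if and only if $G(P)$ is planar. This can be checked on sets of at most six attributes.
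- Two linear hierarchies are tractable. Approximation is NP-hard with one more attribute when the numbers are encoded in binary, and with a third hierarchy even for unit weights and an explicit table.

We have not characterized the individual workloads for which the relaxation is exact for all data. We also leave open whether the case in Theorem 3(i) remains NP-hard for unit weights and an explicit table.
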